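# A SHORT PROOF OF GRADIENT CONVERGENCE IN GRADIENT METHODS WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Bertsekas and Tsitsiklis describes the iteration $x_{t+1}=x_t+\gamma_t(s_t+w_t)$, where $s_t$ is a descent direction for a function $f$ with Lipschitz gradient and $w_t$ is a deterministic or stochastic error. With no boundedness assumption on $f$, $\nabla f$, or $x_t$, it states that $f(x_t)$ has a limit in $[-\infty,\infty)$ and that $\nabla f(x_t)\to0$ whenever this limit is finite. We give a short proof of the full theorem. The errors are divided by the running maximum of the gradient norm, after which one deterministic argument handles both kinds of error. The only probabilistic theorem used is the convergence of martingales with bounded second moments.

**Key words.** gradient methods, stochastic approximation, almost sure convergence, Kronecker's lemma

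**AMS subject classifications.** 62L20, 90C30

## 1. Introduction.

This paper concerns the unconstrained problem

$$\text{minimize } f(x)\quad\text{over } x\in\Re^n, \tag{1.1}$$

in which $f:\Re^n\to\Re$ is differentiable and, for a constant $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\forall\ x,y\in\Re^n. \tag{1.2}$$

Norms are Euclidean, and a prime denotes transposition. Our aim is to simplify the analysis by Bertsekas and Tsitsiklis [BeT00] of the iteration

$$x_{t+1}=x_t+\gamma_t(s_t+w_t). \tag{1.3}$$

We keep their hypotheses.

(a) The stepsizes $\gamma_t$ are deterministic and positive, with

$$\sum_{t=0}^\infty\gamma_t=\infty,\qquad\sum_{t=0}^\infty\gamma_t^2<\infty. \tag{1.4}$$

(b) There are constants $c_1,c_2>0$ such that, at every $t$,

$$c_1\|\nabla f(x_t)\|^2\le-\nabla f(x_t)'s_t,\qquad\|s_t\|\le c_2\bigl(1+\|\nabla f(x_t)\|\bigr). \tag{1.5}$$

(c) The error $w_t$ is either deterministic and of order $\gamma_t(1+\|\nabla f(x_t)\|)$, or random with conditional mean zero and conditional variance of order $1+\|\nabla f(x_t)\|^2$. The exact conditions are given in Propositions 2 and 3.

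The theorem says that $f(x_t)$ tends either to $-\infty$ or to a finite limit, and that $\nabla f(x_t)\to0$ in the second case. For random errors, this holds with probability 1. The random case is the hard one, because the variance of the noise may grow without bound and no lower bound on $f$ is available to control it.

The earlier work that bears on our proof is of three kinds.

(1) *The original proof.* The argument in [BeT00, section 4] is the only earlier proof of the full stochastic statement that we know of. It divides time into random intervals according to the size of the gradient, rescales the noise on each interval, and then joins the resulting estimates. We take from it the idea of dividing the noise by an adapted measure of gradient size. Our three series (2.2) are those of [BeT00, Lemma 3(b)–(d)] with a different divisor.

(2) *Proofs for costs that are bounded below.* A lower bound on $f$ yields $\sum_t\gamma_t\|\nabla f(x_t)\|^2<\infty$ by a classical descent argument; see Poljak and Tsypkin [PoT73]. Orabona [Ora20] gave a short passage from this to $\nabla f(x_t)\to0$ for stochastic gradient descent, by extending lemmas of Alber, Iusem, and Solodov [AIS98] and Mairal [Mai13]. Liu and Yuan [LiY22], Li and Milzarek [LiM22], and Louzi [Lou24] treat further methods and noise models. These analyses rely on the lower bound, so they do not give the full theorem.

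(3) *Related techniques.* Tsitsiklis [Tsi94] proved boundedness of asynchronous stochastic approximation by rescaling the noise with a nondecreasing factor that follows the largest iterate so far. Working on one sample path, over windows of fixed total stepsize, is standard in the ODE approach [Lju77], [KuC78]. Our estimate (2.6) is a discrete relative of the one used by Farkas and Wegner [FaW16] in their direct proof of Barbălat's lemma.

Our contribution is to use the running maximum of the gradient norm as the divisor, and to show that its square grows at most linearly in the accumulated first-order descent. Together these two steps make the partition of time unnecessary. They also identify which alternative of the theorem occurs, and the size of $f(x_t)$ when it diverges.

Section 2 contains the deterministic argument and applies it to deterministic errors. Section 3 verifies its hypothesis for stochastic errors. Section 4 compares the proof with the earlier ones.

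## 2. Gradient methods with deterministic errors.

Conditions (1.2)–(1.5) are in force from now on. Write

$$g_t=\nabla f(x_t),\qquad M_t=1+\max_{0\le i\le t}\|g_i\|,\qquad D_t=-\sum_{i=0}^{t-1}\gamma_i\,g_i's_i. \tag{2.1}$$

Thus $D_t$ is the total decrease in cost predicted, to first order, by the directions $s_i$. Both $M_t$ and $D_t$ are nondecreasing, the latter by (1.5). Also, $\|s_i\|\le c_2M_t$ whenever $i\le t$.

We need one elementary fact, a form of Kronecker's lemma.

**LEMMA 1.** *Let $0<b_0\le b_1\le\cdots$, and let $a_t$ be scalars or vectors such that $\sum_t a_t/b_t$ converges. Then there is a sequence $\epsilon_k\to0$ such that*

$$\Bigl\|\sum_{i=k}^{t-1}a_i\Bigr\|\le\epsilon_k b_t\qquad\forall\ t>k.$$

*Proof.* Let $\epsilon_k=\sup_{t>j\ge k}\|\sum_{i=j}^{t-1}a_i/b_i\|$. This is finite and tends to $0$ by the Cauchy criterion. Summation by parts gives

$$\sum_{i=k}^{t-1}a_i=b_k\sum_{i=k}^{t-1}\frac{a_i}{b_i}+\sum_{j=k+1}^{t-1}(b_j-b_{j-1})\sum_{i=j}^{t-1}\frac{a_i}{b_i}.$$

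On the right, each sum over $i$ has norm at most $\epsilon_k$. The coefficients of these sums are nonnegative and add up to $b_{t-1}\le b_t$. ∎

The next proposition concerns a single sequence and involves no probability.

**PROPOSITION 1.** *Suppose that (1.2)–(1.5) hold and that the three series*

$$\sum_{t=0}^\infty\gamma_t\frac{w_t}{M_t},\qquad\sum_{t=0}^\infty\gamma_t\frac{g_t'w_t}{M_t^2},\qquad\sum_{t=0}^\infty\gamma_t^2\frac{\|w_t\|^2}{M_t^2} \tag{2.2}$$

*converge.*

(a) *If $D_t\to\infty$, then $f(x_t)/D_t\to-1$. In particular, $f(x_t)\to-\infty$.*

(b) *Otherwise, $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$.*

*In either case, $\nabla f$ vanishes at all limit points of $x_t$.*

*Proof.* We first estimate the changes in the cost and in the gradient between any two times. By (1.2), for all $x$ and $z$,

$$|f(x+z)-f(x)-z'\nabla f(x)|=\Bigl|\int_0^1z'\bigl(\nabla f(x+\xi z)-\nabla f(x)\bigr)\,d\xi\Bigr|\le\frac L2\|z\|^2. \tag{2.3}$$

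Hence $r_t=f(x_{t+1})-f(x_t)-\gamma_tg_t's_t$ satisfies

$$|r_t-\gamma_tg_t'w_t|\le\frac L2\gamma_t^2\|s_t+w_t\|^2\le L\gamma_t^2\bigl(c_2^2M_t^2+\|w_t\|^2\bigr).$$

Since $\sum_t\gamma_t^2$ and the last two series in (2.2) converge, so does $\sum_tr_t/M_t^2$. Apply Lemma 1 to this series and to the first series in (2.2), and let $\epsilon_k\to0$ be the larger of the two resulting sequences. For all $t>k$, we get

$$\bigl|f(x_t)+D_t-f(x_k)-D_k\bigr|=\Bigl|\sum_{i=k}^{t-1}r_i\Bigr|\le\epsilon_kM_t^2, \tag{2.4}$$

$$\|g_t-g_k\|\le L\Bigl\|\sum_{i=k}^{t-1}\gamma_i(s_i+w_i)\Bigr\|\le L\Bigl(c_2\sum_{i=k}^{t-1}\gamma_i+\epsilon_k\Bigr)M_t. \tag{2.5}$$

Next we compare $g_t$ with the smallest gradient in a window preceding $t$. Fix $\delta>0$ and put $\eta=\delta/(2Lc_2)$. Let $k(t)$ be the largest $k<t$ with $\sum_{i=k}^{t-1}\gamma_i\ge\eta$. Since $\sum_i\gamma_i=\infty$, this index exists for large $t$ and tends to infinity. By its maximality,

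$$\eta\le\sum_{i=k(t)}^{t-1}\gamma_i<\eta+\gamma_{k(t)}.$$

Let $j$ minimize $\|g_j\|$ over $k(t)\le j<t$. From (1.5) and (2.5), respectively,

$$c_1\eta\|g_j\|^2\le D_t-D_{k(t)},\qquad\|g_t-g_j\|\le\Bigl(\frac\delta2+Lc_2\gamma_{k(t)}+L\epsilon_j\Bigr)M_t.$$

Both $\gamma_{k(t)}$ and $\epsilon_j$ tend to $0$ as $t\to\infty$. Therefore

$$\|g_t\|\le\sqrt{\frac{D_t-D_{k(t)}}{c_1\eta}}+\delta M_t\qquad\text{for all large }t. \tag{2.6}$$

Taking $\delta=1/2$ in (2.6), we find a constant $C$ such that

$$1+\|g_i\|\le C\sqrt{1+D_i}+\tfrac12M_i\qquad\forall\ i\ge0,$$

where the finitely many initial indices are covered by enlarging $C$. The right-hand side is nondecreasing in $i$. Maximizing over $i\le t$ thus gives $M_t\le C\sqrt{1+D_t}+\frac12M_t$, that is,

$$M_t^2\le4C^2(1+D_t)\qquad\forall\ t\ge0. \tag{2.7}$$

(a) Suppose that $D_t\to\infty$. Divide (2.4) by $D_t$, keep $k$ fixed, and use (2.7) to obtain

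$$\limsup_{t\to\infty}\Bigl|\frac{f(x_t)}{D_t}+1\Bigr|\le4C^2\epsilon_k.$$

Letting $k\to\infty$ proves the assertion.

(b) Otherwise, $D_t$ has a finite limit, and by (2.7) $M_t$ is bounded by some $M$. By (2.4), $f(x_t)+D_t$ is a Cauchy sequence, so $f(x_t)$ has a finite limit. For each $\delta>0$ we have $D_t-D_{k(t)}\to0$, and (2.6) gives $\limsup_t\|g_t\|\le\delta M$. Hence $g_t\to0$.

If a subsequence of $x_t$ tends to $\bar x$, then $f(x_t)\to f(\bar x)$ along it, which rules out case (a). So $g_t\to0$, and $\nabla f(\bar x)=0$ by continuity. ∎

The deterministic theorem [BeT00, Proposition 1] follows at once.

**PROPOSITION 2.** *Suppose that (1.2)–(1.5) hold and that, for constants $p,q>0$,*

$$\|w_t\|\le\gamma_t\bigl(q+p\|\nabla f(x_t)\|\bigr)\qquad\forall\ t.$$

*Then all the conclusions of Proposition 1 hold.*

*Proof.* We have $\|w_t\|\le(p+q)\gamma_tM_t$ and $\|g_t\|\le M_t$. The terms of the first two series in (2.2) therefore have norm at most $(p+q)\gamma_t^2$, and those of the third are at most $(p+q)^2\gamma_t^4$. All three series converge by (1.4). ∎

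## 3. Gradient methods with stochastic errors.

For random errors, it remains only to show that the series (2.2) converge on almost every sample path. The point is that $M_t$ is known before $w_t$ is drawn, and that $w_t/M_t$ has bounded variance even when $w_t$ does not.

We use the martingale convergence theorem in the following form [Wil91, section 12.1]: *a square-integrable martingale whose increments $d_t$ satisfy $\sum_tE[\|d_t\|^2]<\infty$ converges with probability 1.* For vectors, it is applied to each coordinate.

The following is the main theorem of [BeT00], where it is also Proposition 3.

**PROPOSITION 3.** *Suppose that (1.2)–(1.5) hold. Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields to which $x_t$ and $s_t$ are adapted. Suppose that, for a deterministic constant $A$ and every $t$, with probability 1,*

$$E[w_t\mid\mathcal F_t]=0,\qquad E\bigl[\|w_t\|^2\mid\mathcal F_t\bigr]\le A\bigl(1+\|\nabla f(x_t)\|^2\bigr). \tag{3.1}$$

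*Then the conclusions of Proposition 1 hold with probability 1. In particular, on almost every sample path, either $f(x_t)\to-\infty$, or $f(x_t)$ has a finite limit and $\nabla f(x_t)\to0$; and $\nabla f$ vanishes at all limit points of $x_t$.*

*Remarks.* (a) Which alternative occurs may depend on the sample path.

(b) Proposition 1 is applied to one path at a time. Its constants and indices may therefore be random, and they need no measurability properties.

*Proof of Proposition 3.* The variables $g_t$ and $M_t$ are $\mathcal F_t$-measurable, and $w_t=(x_{t+1}-x_t)/\gamma_t-s_t$ is $\mathcal F_{t+1}$-measurable. Put

$$u_t=\frac{w_t}{M_t},\qquad v_t=\frac{g_t'u_t}{M_t}.$$

Since $1+\|g_t\|^2\le M_t^2$, we have $|v_t|\le\|u_t\|$, and (3.1) gives

$$E[v_t^2]\le E\bigl[\|u_t\|^2\bigr]\le A,\qquad E[u_t\mid\mathcal F_t]=0,\qquad E[v_t\mid\mathcal F_t]=0.$$

Thus the partial sums of $\sum_t\gamma_tu_t$ and $\sum_t\gamma_tv_t$ are martingales. For each of them, the second moments of the increments add up to at most $A\sum_t\gamma_t^2<\infty$, so both converge with probability 1. The nonnegative series $\sum_t\gamma_t^2\|u_t\|^2$ has expectation at most $A\sum_t\gamma_t^2$, so it too converges with probability 1. These are the three series (2.2), and Proposition 1 applies. ∎

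## 4. The earlier proofs revisited.

The divisor used in [BeT00] equals a small threshold while the gradient is small, and it is reset at the start of each interval on which the gradient is large. It is not monotone, and the noise is estimated one interval at a time. That proof must then show that the intervals are eventually long enough, that the cost falls by a fixed amount across each, and that the cost cannot rise much between them. To obtain $f(x_t)\to-\infty$ along the whole sequence, it must also bound the fluctuations inside the intervals, a step that is given there in outline. In all, it uses six lemmas and five noise series, and deterministic errors receive a separate proof.

The divisor $M_t$ is cruder, but it is monotone. Lemma 1 therefore gives (2.4) and (2.5) for all pairs of times, and there are no intervals to join. The crudeness does no harm because of (2.7): if $M_t$ is unbounded, then the error $\epsilon_kM_t^2$ is eventually an arbitrarily small fraction of the descent $D_t$.

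The proofs for costs that are bounded below have three ingredients: a descent estimate in expectation, the convergence of a noise series, and a deterministic lemma that passes from $\sum_t\gamma_t\|g_t\|^2<\infty$ to $g_t\to0$. Here no expectation of the cost is taken, and the direct estimate (2.6) takes the place of that lemma. The same estimate, with $\delta=1/2$, yields (2.7). Removing the lower bound on $f$ therefore requires no second argument.
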